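# The Inner Iteration Complexity of an Inexact Smoothing Method for Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case number of GMRES steps needed for an inexact Newton direction of a second-order cone complementarity problem, when the regularized Chen-Harker-Kanzow-Smale function is used and the Jacobian has the Cartesian mixed $P_0$-property. Arithmetic is exact and there are no restarts. Let $m\ge2$ be the number of cones, $\mu\le1/(8m)$ the smoothing parameter, $\varepsilon\le1/6$ the relative residual, and $L\ge2$. For problems $s=f(x)$ with $\|f'(x)\|\le L$, the worst case over cones of all dimensions is of exact order $(L/\mu)[m\ln(L/\mu)+\ln(1/\varepsilon)]$. For general mixed problems, with a constraint preconditioner and with $L$ bounding a Cayley transform of the Jacobian, the same holds without the leading factor $L$. On these preconditioned systems, Krylov methods for the normal equations can need $\frac13(3\mu)^{-m}\ln(1/\varepsilon)$ steps.

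**Key–Words:** Second-order cone complementarity problem, Inexact search direction, Cartesian mixed $P_0$-property, GMRES, Block scaling

## 1 Introduction

This paper is concerned with the second-order cone complementarity problem (SOCCP), whose unknowns $(x,s,p)\in R^n\times R^n\times R^l$ must satisfy

$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(x,s,p)=0. \tag{1}$$

Here $F:R^{2n+l}\to R^{n+l}$ is continuously differentiable, and

$$K=K^{n_1}\times\cdots\times K^{n_m},\qquad K^{n_i}=\{(x_{i0},x_{i1})\in R\times R^{n_i-1}:\|x_{i1}\|\le x_{i0}\}.$$

We say that (1) is in *standard form* if $l=0$ and $F=f(x)-s$.

Chi, Wan and Chen [1] solve (1) by an inexact Newton method. It follows a method for $P_0$ complementarity problems [2] and uses the regularized smoothing function of [3]. In place of monotonicity they assume the Cartesian mixed $P_0$-property of [4], and they allow inexact directions in order to save work on large problems.

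However, this property is used in [1] only to show that the Newton matrix is nonsingular. Nonsingularity does not prevent an iterative solver from needing $n$ steps. We therefore ask: *under this hypothesis alone, how many inner iterations does an inexact direction cost?* Complexity results for smoothing methods, such as [5] for symmetric cone programming, count Newton steps, and we know of no earlier answer to this question.

The condition number suggests a pessimistic answer, since it can grow like $\mu^{-m}$ as the smoothing parameter $\mu$ tends to zero. We show that methods based on the normal equations can indeed be this slow. For GMRES [6], on the other hand, the worst-case count on the preconditioned system of Section 3 is

$$\Theta\!\left(\frac1\mu\Big[m\ln\frac L\mu+\ln\frac1\varepsilon\Big]\right) \tag{2}$$

for $m\ge2$, $L\ge2$, $\mu\le1/(8m)$ and relative residual $\varepsilon\le1/6$. Here $L$ bounds a Cayley transform of $F'$, and the implied constants are absolute. In standard form the preconditioner can be dropped. The count is then $L$ times (2), where $L$ now bounds $\|f'(x)\|$. These bounds are informative for problems with a few large cones.

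Two lines of earlier work are close to the proof. The first concerns quadratic forms with a nonnegative maximum. Two such forms have a positive semidefinite convex combination (Yuan [7]), and three have a convex combination with at most one negative eigenvalue (Chen and Yuan [8]). A topological theory for any number of forms is given in [9]. Part (ii) of Theorem 10 is an inertia statement of this kind, and we do not claim it as new.

The second concerns Krylov methods under low-rank or compact perturbations [10–13]. From Nevanlinna's work we take the idea of truncating a perturbation determinant to obtain a residual polynomial. These results start from a given splitting of the matrix, and the Cartesian mixed $P_0$-property does not come with one.

Our main step is to construct a splitting with quantitative control. We find a block scaling that leaves at most $m-2$ exceptional singular values, and we bound their product by $(8mL/\mu)^{11m}$. The bound comes from applying Dirichlet's box principle at a global maximizer of a product of slacks. It is what makes (2) linear in $m$.

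Section 2 collects notation and definitions. Section 3 reduces the Newton system and states the inner algorithm. Section 4 proves the upper and lower bounds, and Section 5 summarizes them.

## 2 Some Preliminaries

This section recalls the smoothing function, two standard facts from linear algebra, and the Cartesian mixed $P_0$-property.

Vectors $u\in R^n$ are split into blocks $u_i\in R^{n_i}$, and "block diagonal" refers to this splitting. Norms are Euclidean or spectral. On one block, with $v=(v_0,v_1)$, the Jordan product is

$$v\circ y=\mathrm{Arw}(v)y,\qquad \mathrm{Arw}(v)=\begin{pmatrix}v_0&v_1^T\\ v_1&v_0I\end{pmatrix}.$$

Its identity is $e=(1,0,\dots,0)$, and the spectral values of $v$ are $v_0\pm\|v_1\|$. Squares and square roots act on the spectral values and preserve the spectral vectors. All these notions extend blockwise to $R^n$.

The regularized Chen-Harker-Kanzow-Smale function [3] is

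$$\phi(\mu,x,s)=(1+\mu)(x+s)-w,\qquad w=\sqrt{(1-\mu)^2v^2+4\mu^2e},\quad v=x-s. \tag{3}$$

The constant 4 plays no role below. Throughout the paper,

$$0<\mu\le\tfrac12,\qquad \kappa=\frac{1-\mu}{1+\mu}.$$

We write $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ for the singular values of a square matrix $Y$, and $\mathrm{adj}\,Y$ for its adjugate.

**Property 1** *We have $\sigma_j(XYZ)\le\|X\|\sigma_j(Y)\|Z\|$. If $\mathrm{rank}\,Y\le k$, then*

$$\max\{|\det(I+Y)|,\ \|\mathrm{adj}(I+Y)\|\}\le\prod_{j=1}^k(1+\sigma_j(Y)).$$

The second assertion follows from $\sigma_j(I+Y)\le1+\sigma_j(Y)$, because the norm of an adjugate is the product of all singular values except the smallest.

**Property 2** ([6]) *Let GMRES be applied to a nonsingular real system $Au=b$, starting from zero, in exact arithmetic and without restarts. Its residual norm after $t$ steps is the minimum of $\|P(A)b\|$ over the real polynomials with $\deg P\le t$ and $P(0)=1$.*

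GMRES always has this meaning below.

**Definition 3** ([4]) *A matrix $Q=[Q_x\ Q_s\ Q_p]\in R^{(n+l)\times(2n+l)}$ has the Cartesian mixed $P_0$-property if $Q_p$ has full column rank and, whenever $Q(\xi,\eta,\pi)=0$ with $(\xi,\eta)\ne0$, some index $i$ satisfies $(\xi_i,\eta_i)\ne0$ and $\langle\xi_i,\eta_i\rangle\ge0$.*

**Definition 4** *A matrix $T\in R^{n\times n}$ is Cartesian nonexpansive if, for every real $u\ne0$, some index $i$ satisfies $u_i\ne0$ and $\|(Tu)_i\|\le\|u_i\|$.*

The two definitions are linked by a Cayley transform. For scalar blocks this link is well known (see, e.g., [14]).

## 3 Inexact Search Directions

In this section we reduce the Newton system to order $n$, state the inner algorithm, and check that it is well defined.

Let $z=(\mu,x,s,p)$ and $\Psi(z)=(\exp(\mu)-1)^2+\|\phi\|^2+\|F\|^2$. With positive parameters $\gamma$ and $\mu_0$, the method of [1] sets

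$$\Delta\mu=\exp(-\mu)-1+\gamma\mu_0\min\{1,\Psi(z)\}. \tag{4}$$

The rest of the direction, $(\xi,\eta,\pi)=(\Delta x,\Delta s,\Delta p)$, is an approximate solution of

$$\phi'_x\xi+\phi'_s\eta=h_1,\qquad Q(\xi,\eta,\pi)=h_2, \tag{5}$$

where $Q=F'(x,s,p)$, $h_1=-\phi-\phi'_\mu\Delta\mu$ and $h_2=-F(x,s,p)$. The residual of (5) must not exceed a prescribed multiple of $\min\{1,\Psi(z)\}$.

**Lemma 5** *The following statements hold.*

*(i) We have $\phi'_x=(1+\mu)(I-S)$ and $\phi'_s=(1+\mu)(I+S)$, where $S$ is symmetric and block diagonal with $\|S\|<\kappa$. Every matrix $S=\theta I$ with $|\theta|<\kappa$ occurs at some $(x,s)$.*

*(ii) If $Q$ has the Cartesian mixed $P_0$-property, then the system*

$$\xi+\eta=u,\qquad Q(\xi,\eta,\pi)=h_2 \tag{6}$$

*is nonsingular. Its solution satisfies $\xi-\eta=Tu+h_3$, where $h_3$ is linear in $h_2$ and $T$ is Cartesian nonexpansive. Every Cartesian nonexpansive $T$ arises in this way, from $Q=[I-T\ \ -I-T]$ with $l=0$.*

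*(iii) If $T$ is Cartesian nonexpansive and $S$ is real and block diagonal with $\|S\|<1$, then $I-ST$ is nonsingular.*

**Proof.** (i) Differentiating $w\circ w$ gives the formulas with

$$S=\kappa(1-\mu)\mathrm{Arw}(w)^{-1}\mathrm{Arw}(v).$$

On one block, let $\lambda_1,\lambda_2$ be the spectral values of $v$. Those of $w$ are $\omega_j=((1-\mu)^2\lambda_j^2+4\mu^2)^{1/2}>(1-\mu)|\lambda_j|$. The two arrow matrices have a common orthonormal eigenbasis, with eigenvalues $\lambda_1,\lambda_2,(\lambda_1+\lambda_2)/2$ and $\omega_1,\omega_2,(\omega_1+\omega_2)/2$, respectively. Hence $S=S^T$ and $\|S\|<\kappa$. Letting $v$ run through the multiples of $e$ proves the last assertion.

(ii) A solution of the homogeneous square system (6) has $\langle\xi_i,\eta_i\rangle=-\|\xi_i\|^2$ for every $i$, so it vanishes by Definition 3. For $h_2=0$ we have

$$\|u_i\|^2-\|(Tu)_i\|^2=4\langle\xi_i,\eta_i\rangle.$$

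When this number is nonnegative, $(\xi_i,\eta_i)\ne0$ is equivalent to $u_i\ne0$. Both remaining assertions follow.

(iii) If $u=STu\ne0$, the index from Definition 4 gives $0<\|u_i\|\le\|S\|\|u_i\|$, which is impossible. □

We call $T$ the *Cayley transform* of $Q$. If $(\xi,\eta,\pi)$ is defined by (6), then (5) becomes

$$Au=b,\qquad A=I-ST,\qquad b=\frac{h_1}{1+\mu}+Sh_3. \tag{7}$$

Thus (6) serves as a constraint preconditioner, and each product with $A$ needs one solve with it. For affine $F$, a single factorization of (6) serves the whole outer iteration.

In standard form, with $M=f'(x)$, we can instead substitute $\eta=M\xi-h_2$. This gives

$$B\xi=b,\qquad B=\tfrac12[(I-S)+(I+S)M],\qquad b=\frac{h_1}{2(1+\mu)}+\tfrac12(I+S)h_2, \tag{8}$$

which needs no factorization.

**Algorithm 6** *(Inner iteration)*

**Step 0** *Take $z$ and a tolerance $\delta>0$ for (5). Form (7), or form (8) if the problem is in standard form.*

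**Step 1** *If $b=0$, take the zero solution. Otherwise run GMRES until its residual norm is at most $\varepsilon\|b\|$, where $\varepsilon=\min\{1,\delta/(3\|b\|)\}$.*

**Step 2** *Recover the direction from (6), or from $\eta=M\xi-h_2$, respectively.*

**Theorem 7** *If $Q$ has the Cartesian mixed $P_0$-property, then Algorithm 6 is well defined, and its output satisfies (5) with residual norm at most $\delta$.*

**Proof.** By Lemma 5, both (6) and $A$ are nonsingular. Hence so is (5), and in standard form so is $B$. Therefore GMRES terminates. The second equation of (5) holds exactly. The residual norm of the first is the GMRES residual norm multiplied by $1+\mu$ for (7), and by $2(1+\mu)\le3$ for (8). □

## 4 Convergence Analysis

We now count the steps in Algorithm 6. In the monotone case $\|T\|\le1$, and Property 2 gives the rate $\kappa^t$ at once. For $m\ge2$, however, a Cartesian nonexpansive matrix can have any norm. We work in the following setting.

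**Assumption 8** *We have $m\ge2$ and $L\ge1$, and $T$ is Cartesian nonexpansive with $\|T\|\le L$.*

Put $\Lambda=8mL/\mu$. We shall use without comment the inequalities

$$\Lambda\ge16m\ge32,\qquad \Lambda\ge16L/\mu,\qquad \Lambda\ge8m/\mu.$$

For $1-\mu\le\tau\le1-\mu/2$, let

$$q_i^\tau(u)=\|u_i\|^2-\tau\|(Tu)_i\|^2,\qquad \Omega_\tau=\{u\in R^n:\ q_i^\tau(u)\le1,\ i=1,\dots,m\}.$$

**Lemma 9** *Under Assumption 8, the set $\Omega_\tau$ is compact, and $1-q_i^\tau\le\Lambda^{3m}$ on $\Omega_\tau$ for every $i$.*

**Proof.** Let $u\in\Omega_\tau$. Since $\sqrt\tau\le1-\mu/4$, every block satisfies

$$\|u_i\|\le(1-\mu/4)\|(Tu)_i\|+1.$$

Write $u=u'+u''$, where $u'$ keeps some blocks of $u$ and $u''$ keeps the others. If $u''\ne0$, then some nonzero block $u_i$ of $u''$ satisfies $\|(Tu'')_i\|\le\|u_i\|$. For this block,

$$\|u_i\|\le(1-\mu/4)\|u_i\|+L\|u'\|+1,$$

so $\|u_i\|\le(4L/\mu)(1+\|u'\|)$. Moving the block to $u'$ multiplies $1+\|u'\|$ by at most $1+4L/\mu\le\Lambda$.

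Starting from $u'=0$, we obtain $1+\|u\|\le\Lambda^m$ after at most $m$ moves. Hence the closed set $\Omega_\tau$ is compact, and $1-q_i^\tau(u)\le1+L^2\|u\|^2\le\Lambda^{3m}$. □

The next theorem is the main step of the analysis.

**Theorem 10** *Under Assumption 8, there is a matrix $D=\mathrm{diag}(\sqrt{d_1}I_{n_1},\dots,\sqrt{d_m}I_{n_m})$ with all $d_i>0$ such that $\hat T=DTD^{-1}$ has the following properties.*

*(i) $\|D\|\|D^{-1}\|\le\Lambda^{2m}$.*

*(ii) $\sigma_{m-1}(\hat T)\le(1-\mu)^{-1/2}$.*

*(iii) For every real block diagonal $S$ with $\|S\|\le\kappa$, including $S=0$, the matrix $W=\hat T(I-S\hat T)^{-1}$ satisfies*

$$\prod_{j=1}^m\max\{1,\sigma_j(W)\}\le\Lambda^{11m}.$$

**Proof.** The proof has four steps.

(a) *Choice of the scaling.* Define

$$V(\tau)=\max_{u\in\Omega_\tau}\prod_{i=1}^m(1-q_i^\tau(u)).$$

The point $u=0$ and Lemma 9 show that $1\le V(\tau)\le\Lambda^{3m^2}$. Let $J=\lceil3m^2\ln\Lambda\rceil$ and $\tau_j=1-\mu+j\mu/(2J)$ for $0\le j\le J$. Since $3^J\ge\Lambda^{3m^2}$, some $j<J$ satisfies $V(\tau_{j+1})\le3V(\tau_j)$.

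Fix $\tau=\tau_j$ and a global maximizer $\bar u$ for $V(\tau)$. All its factors are positive, so we may set

$$d_i=(1-q_i^\tau(\bar u))^{-1},\qquad a=D\bar u.$$

Since $\bar u\in\Omega_{\tau_{j+1}}$, we have

$$3\ge\frac{V(\tau_{j+1})}{V(\tau_j)}\ge\prod_{i=1}^m\Big(1+\frac{\mu}{2J}\|(\hat Ta)_i\|^2\Big)\ge1+\frac\mu{2J}\|\hat Ta\|^2.$$

As $J\le4m^2\Lambda$, it follows that

$$\|\hat Ta\|^2\le4J/\mu\le\Lambda^4. \tag{9}$$

For $y\in R^n$, define

$$\ell_i(y)=\langle a_i,y_i\rangle-\tau\langle(\hat Ta)_i,(\hat Ty)_i\rangle,\qquad \hat q_i(y)=\|y_i\|^2-\tau\|(\hat Ty)_i\|^2,$$

and

$$\psi_i(y)=d_i\big(1-q_i^\tau(\bar u+D^{-1}y)\big)=1-2\ell_i(y)-\hat q_i(y).$$

The global optimality of $\bar u$ says that

$$\psi_1(y),\dots,\psi_m(y)\ge0\quad\Longrightarrow\quad\prod_{i=1}^m\psi_i(y)\le1. \tag{10}$$

(b) *Local consequences of (10).* The first-order condition at $y=0$ is $\sum_i\ell_i=0$. Evaluate it at $a$, noting that $\ell_i(a)=\hat q_i(a)=d_i-1$. This gives

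$$\sum_id_i=m,\qquad \|a\|^2=\tau\|\hat Ta\|^2\le\Lambda^4. \tag{11}$$

Lemma 9 gives $d_i\ge\Lambda^{-3m}$. Thus $\|D\|\|D^{-1}\|\le(m\Lambda^{3m})^{1/2}$, which proves (i).

The subspace $\mathcal N=\bigcap_i\ker\ell_i$ has codimension at most $m-1$. Applying (10) to small multiples of its elements shows that the form

$$\hat q(y)=\sum_i\hat q_i(y)=\|y\|^2-\tau\|\hat Ty\|^2$$

is nonnegative on $\mathcal N$. The identity $\sum_i\ell_i=0$ means that $a$ lies in the kernel of this form. Hence $\hat q\ge0$ on $\mathcal N+Ra$.

If $a\notin\mathcal N$, this subspace has codimension at most $m-2$. If $a\in\mathcal N$, then every $q_i^\tau(\bar u)$ vanishes, and the compact set $\Omega_\tau$ contains all multiples of $\bar u$. In that case $\bar u=0$ and $\mathcal N=R^n$. In both cases the Courant–Fischer theorem gives $\sigma_{m-1}(\hat T)\le\tau^{-1/2}$, which proves (ii).

(c) *A global consequence of (10).* Since $S$ commutes with $D$, Lemma 5(iii) shows that $G=(I-S\hat T)^{-1}$ exists. We claim that

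$$\|g\|\le\frac1\Lambda\ \text{ and }\ \max_i\mathrm{dist}\big(\ell_i(Gg),\Lambda^6\mathbb Z\big)\le\frac1\Lambda\quad\Longrightarrow\quad\|Wg\|\le\Lambda. \tag{12}$$

Let $g$ satisfy the hypotheses, and put $y=Gg$ and $\zeta=\hat Ty=Wg$. Then $y=S\zeta+g$, so $\|y_i\|\le\kappa\|\zeta_i\|+1/\Lambda$. Consequently

$$\|y_i\|^2\le(1+\mu)\kappa^2\|\zeta_i\|^2+(1+1/\mu)\Lambda^{-2}.$$

Moreover, $\tau-(1+\mu)\kappa^2\ge(1-\mu)(1-\kappa)=2\mu\kappa\ge2/\Lambda$. Together with (9) and (11), these estimates yield

$$-\hat q_i(y)\ge\frac{2\|\zeta_i\|^2-1}{\Lambda},\qquad |\ell_i(y)|\le\Lambda^2(2\|\zeta_i\|+1). \tag{13}$$

If the multiple of $\Lambda^6$ nearest to $\ell_i(y)$ is zero, then $2|\ell_i(y)|\le2/\Lambda$. Otherwise $|\ell_i(y)|\ge\Lambda^6-1$. Then (13) forces $\|\zeta_i\|\ge\Lambda^4/3$, and so

$$2|\ell_i(y)|\le6\Lambda^2\|\zeta_i\|\le18\|\zeta_i\|^2/\Lambda^2\le\|\zeta_i\|^2/\Lambda.$$

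In either case,

$$\psi_i(y)\ge1-\frac3\Lambda+\frac{\|\zeta_i\|^2}\Lambda\ge\Big(1-\frac3\Lambda\Big)\Big(1+\frac{\|\zeta_i\|^2}\Lambda\Big)>0.$$

Now (10) gives $(1-3m/\Lambda)(1+\|\zeta\|^2/\Lambda)\le1$. Since $3m/\Lambda\le3/16$, we get $\|\zeta\|^2\le\Lambda$, and (12) follows.

(d) *The box principle.* Let $1\le k\le m$ with $\sigma_k(W)>0$. Let $\mathcal B$ be the ball of radius $1/(2\Lambda)$ about zero in the span of the first $k$ right singular vectors of $W$.

Divide the circle $R/\Lambda^6\mathbb Z$ into $\lceil\Lambda^7\rceil\le\Lambda^8$ arcs of length at most $1/\Lambda$. Classify the points $g\in\mathcal B$ by the arcs containing $\ell_1(Gg),\dots,\ell_m(Gg)$. There are at most $\Lambda^{8m}$ classes, and (12) applies to the difference of any two points in one class.

Therefore the ellipsoid $W\mathcal B$ is covered by at most $\Lambda^{8m}$ balls of dimension $k$ and radius $\Lambda$. Comparing volumes, we obtain

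$$\sigma_1(W)\cdots\sigma_k(W)\le\Lambda^{8m}(2\Lambda^2)^k\le\Lambda^{11m}.$$

This holds for every such $k$, and (iii) follows. □

The scaling is needed only for the analysis. The next lemma converts it into a residual polynomial for the unscaled matrix.

**Lemma 11** *Let Assumption 8 hold, let $S$ be real and block diagonal with $\|S\|\le\kappa$, and let $0<\varepsilon\le1$. Put*

$$t=\Big\lceil\frac3\mu\Big(27m\ln\Lambda+\ln\frac1\varepsilon\Big)\Big\rceil. \tag{14}$$

*There is a real polynomial $P$ with $\deg P\le t$, $P(1)=1$ and $\|P(ST)\|\le\varepsilon$. The absolute values of its coefficients sum to at most $\Lambda^{25m}$.*

**Proof.** Take $\hat T$ and $W$ from Theorem 10. Let $\Pi$ be the orthogonal projector onto the span of the first $m-2$ left singular vectors of $\hat T$. Write

$$S\hat T=C+E,\qquad C=S(I-\Pi)\hat T,\qquad E=S\Pi\hat T.$$

By Theorem 10(ii), $\|C\|\le\kappa(1-\mu)^{-1/2}\le1-\mu$. The last inequality holds because $(1-\mu)(1+\mu)^2\ge1$ for $\mu\le1/2$.

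Let $r=1+\mu/2$. For complex $|\lambda|\le r$ we have $\|(I-\lambda C)^{-1}\|\le2/\mu$. Thus the functions

$$Y(\lambda)=\lambda(I-\lambda C)^{-1}E,\qquad \chi(\lambda)=\det(I-Y(\lambda)),$$

$$X(\lambda)=\mathrm{adj}(I-Y(\lambda))\,(I-\lambda C)^{-1}$$

are holomorphic near this disc. From $I-\lambda S\hat T=(I-\lambda C)(I-Y(\lambda))$ we get

$$X(\lambda)(I-\lambda S\hat T)=\chi(\lambda)I. \tag{15}$$

The matrix $Y(\lambda)$ has rank at most $m-2$, and

$$1+\sigma_j(Y(\lambda))\le1+(3/\mu)\sigma_j(\hat T)\le\Lambda\max\{1,\sigma_j(\hat T)\}.$$

Put $\Gamma=\Lambda^{12m}$. Property 1 and Theorem 10(iii), applied with $S=0$, give

$$|\chi(\lambda)|\le\Gamma,\qquad\|X(\lambda)\|\le\Gamma\qquad(|\lambda|\le r). \tag{16}$$

Next we apply Theorem 10(iii) with the given $S$. Since $(I-C)(I-S\hat T)^{-1}=I+S\Pi W$, we obtain

$$|\chi(1)|^{-1}=|\det(I+S\Pi W)|\le2^{m-2}\Lambda^{11m}\le\Gamma. \tag{17}$$

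Let $\chi_j$ and $X_j$ be the Taylor coefficients of $\chi$ and $X$ at zero. They are real, and by (16) and Cauchy's estimate their norms are at most $\Gamma r^{-j}$. Define

$$\tilde P(\lambda)=\sum_{j=0}^t\chi_j\lambda^{t-j}.$$

Expanding (15) at zero shows that $\tilde P(S\hat T)=X_t$. Since $\ln r\ge\mu/3$, the choice (14) gives $r^{-t}\le\varepsilon\Lambda^{-27m}$. Hence

$$|\tilde P(1)-\chi(1)|\le\frac2\mu\Gamma r^{-t}\le\frac1{2\Gamma},$$

and $|\tilde P(1)|\ge1/(2\Gamma)$ by (17). For $P=\tilde P/\tilde P(1)$, Theorem 10(i) now gives

$$\|P(ST)\|\le\Lambda^{2m}\|P(S\hat T)\|\le2\Lambda^{2m}\Gamma^2r^{-t}\le\varepsilon.$$

The absolute values of the coefficients of $P$ sum to at most $2\Gamma^2r/(r-1)\le\Lambda^{25m}$. □

We can now bound the length of the inner iteration.

**Theorem 12** *Suppose that $F'(x,s,p)$ has the Cartesian mixed $P_0$-property. Let $m\ge2$, $L\ge1$, $0<\mu\le1/2$ and $0<\varepsilon\le1$. The following bounds hold for all dimensions and all right-hand sides.*

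*(i) If $\|T\|\le L$, then GMRES solves (7) to relative residual $\varepsilon$ in at most*

$$\Big\lceil\frac3\mu\Big(27m\ln\frac{8mL}\mu+\ln\frac1\varepsilon\Big)\Big\rceil\quad\text{steps.}$$

*(ii) If the problem is in standard form and $\|f'(x)\|\le L$, then GMRES solves (8) to relative residual $\varepsilon$ in at most*

$$\frac{40L}\mu\Big(55m\ln\frac{8mL}\mu+\ln\frac1\varepsilon\Big)\quad\text{steps.}$$

**Proof.** (i) Use $P(1-\lambda)$ in Property 2, with $P$ from Lemma 11.

(ii) Put $H=(I+S)/2$ and $\nu=\mu/(1+\mu)$. By Lemma 5(i), the eigenvalues of $H$ lie in $(\nu,1-\nu)$. Let

$$\tilde B=H^{-1/2}BH^{1/2}=I-H+H^{1/2}MH^{1/2},\qquad B_0=\tilde B-\nu I.$$

We have $\tilde B=Z\,\mathrm{diag}(I,M)Z^T$, where $Z=[(I-H)^{1/2}\ \ H^{1/2}]$ has orthonormal rows. Hence $\|\tilde B\|\le L$ and $\|B_0\|\le2L$.

Given $y\ne0$, apply Definition 3 to $\xi=H^{1/2}y$ and $\eta=M\xi$. For the resulting index $i$, we have $(B_0y)_i=((1-\nu)I-H_i)y_i+H_i^{1/2}\eta_i$, where $H_i$ is the $i$th block of $H$. Therefore

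$$(y_i,(B_0y)_i)\ne0,\qquad\langle y_i,(B_0y)_i\rangle\ge\langle\xi_i,\eta_i\rangle\ge0.$$

By Lemma 5(ii), applied to $[B_0/(8L)\ \ -I]$, the matrix

$$T_0=(8LI-B_0)(8LI+B_0)^{-1}$$

is Cartesian nonexpansive. Its norm is at most $10/6<2$.

Apply Lemma 11 to $T_0$ with norm bound 2, parameter $\mu'=\nu/(8L)$, accuracy $\varepsilon/\Lambda$, and $\kappa'I$ in place of $S$, where $\kappa'=(1-\mu')/(1+\mu')$. Here $1/\mu'\le12L/\mu$ and $16m/\mu'\le\Lambda^2$. We obtain a polynomial $P$ of degree

$$t'\le1+\frac{36L}\mu\Big(55m\ln\Lambda+\ln\frac1\varepsilon\Big)$$

whose coefficients have absolute values summing to at most $\Lambda^{50m}$. The rational function

$$g(\lambda)=P\Big(\kappa'\,\frac{8L+\nu-\lambda}{8L-\nu+\lambda}\Big)$$

satisfies $g(0)=1$ and $\|g(\tilde B)\|=\|P(\kappa'T_0)\|\le\varepsilon/\Lambda$.

For $|\lambda|\le2L$, the argument of $P$ has modulus at most 2, so $|g(\lambda)|\le2^{t'}\Lambda^{50m}$. Let $g_t$ be the Taylor polynomial of $g$ at zero of order

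$$t=t'+\lceil\log_2(\Lambda^{50m+1}/\varepsilon)\rceil.$$

Cauchy's estimate and $\|\tilde B\|\le L$ give

$$\|g_t(\tilde B)-g(\tilde B)\|\le2^{t'-t}\Lambda^{50m}\le\varepsilon/\Lambda.$$

Thus $g_t(0)=1$ and $\|g_t(B)\|\le2\nu^{-1/2}\varepsilon/\Lambda\le\varepsilon$. Since $L/\mu\ge2$, the number $t$ does not exceed the stated bound, and Property 2 applies. □

For the lower bounds we use block Jordan matrices. Let $N$ be the $m\times m$ matrix with ones on its first subdiagonal and zeros elsewhere.

**Lemma 13** *Let $\mathcal Z$ be the unit circle and $a=1$, or let $\mathcal Z$ be the imaginary segment $[-\mathrm i,\mathrm i]$ and $a=0$. Let $m\ge2$ and $0<\varepsilon\le1/6$, and let real numbers $\zeta,h,c$ satisfy $0<|\zeta-a|\le h\le c/2$. Suppose that the integer $t\ge0$ satisfies*

$$ht<(m-1)\ln\frac ch+\ln\frac1{3\varepsilon}. \tag{18}$$

*Then there are a real matrix $U$ and a real unit vector $b$ such that*

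$$\|P(I_m\otimes U+cN\otimes I)b\|>\varepsilon$$

*for every real polynomial with $\deg P\le t$ and $P(\zeta)=1$. In the first case $U$ is orthogonal. In the second it is skew-symmetric with $\|U\|\le1$.*

**Proof.** Every complex polynomial $g$ of degree at most $t$ satisfies

$$|g(\lambda)|\le\exp(ht)\max_{\mathcal Z}|g|\qquad(\lambda\in R,\ |\lambda-a|\le h).$$

This is Bernstein's growth estimate. It follows from the maximum principle on the unit disc, applied to $g(\omega)$ and $\omega^tg(1/\omega)$ in the first case, and to $\omega^tg((\omega-1/\omega)/2)$ in the second. Hence the functional

$$\mathcal L(g)=(m-1)\int_0^1(1-\theta)^{m-2}g(a+\theta(\zeta-a))\,d\theta$$

has norm at most $\exp(ht)$ with respect to the maximum norm on $\mathcal Z$.

The dual unit ball of this finite-dimensional space is the convex hull of the unimodular multiples of evaluations at points of $\mathcal Z$. So there is a finitely supported probability measure $\rho_0$ on $\mathcal Z$ with $|\mathcal L(g)|\le\exp(ht)\int|g|\,d\rho_0$ for all such $g$. Let $\rho$ be the average of $\rho_0$ and the unit mass at $a$, and let $\|\cdot\|_\rho$ be its $L^2$ norm. Then

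$$|g(a)|\le\sqrt2\,\|g\|_\rho,\qquad|\mathcal L(g)|\le\sqrt2\exp(ht)\|g\|_\rho. \tag{19}$$

For each atom $\lambda$ of $\rho$, take the real $2\times2$ matrix of multiplication by $\lambda$ and the vector $(\rho(\{\lambda\})^{1/2},0)$. Let $U$ and $b_1$ be their direct sums. Then $U$ is of the required type, and $\|g(U)b_1\|=\|g\|_\rho$ for real $g$.

Put $b=(b_1,0,\dots,0)$ and $P_j=c^jP^{(j)}/j!$. The blocks of $P(I_m\otimes U+cN\otimes I)b$ are $P_j(U)b_1$ for $0\le j<m$. If $\beta$ is the norm of this vector, then $\|P_j\|_\rho\le\beta$ for each of these $j$. Taylor's formula reads

$$1=P(\zeta)=\sum_{j=0}^{m-2}\Big(\frac{\zeta-a}c\Big)^jP_j(a)+\Big(\frac{\zeta-a}c\Big)^{m-1}\mathcal L(P_{m-1}).$$

By (18), (19) and $\varepsilon\le1/6$,

$$1\le\sqrt2\,\beta\big[2+(h/c)^{m-1}\exp(ht)\big]\le\frac{2\sqrt2}{3}\,\frac\beta\varepsilon.$$

Therefore $\beta>\varepsilon$. □

**Theorem 14** *Let $m\ge2$, $L\ge2$, $0<\mu\le1/8$ and $0<\varepsilon\le1/6$, and put*

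$$t_*=\frac1{4\mu}\Big[(m-1)\ln\frac L{8\mu}+\ln\frac1{3\varepsilon}\Big].$$

*Each of the following holds at some point $z$ of some affine SOCCP with the Cartesian mixed $P_0$-property and $m$ cones of suitable dimensions.*

*(i) $\|T\|\le L$, and GMRES needs at least $t_*$ steps to solve (7) to relative residual $\varepsilon$.*

*(ii) The problem is in standard form, $\|M\|\le L$, and GMRES needs at least $Lt_*$ steps to solve (8) to relative residual $\varepsilon$.*

*(iii) $\|T\|\le2$, and any method whose $t$th iterate lies in $\mathrm{span}\{(A^TA)^jA^Tb:0\le j<t\}$ needs at least $\frac13(3\mu)^{-m}\ln(1/\varepsilon)$ steps to solve (7) to relative residual $\varepsilon$.*

**Proof.** By Lemma 5(i), we can choose $(x,s)$ with $S=\theta I$, where $\theta=1-2\mu$. In (i) and (iii) we take $Q=[I-T\ \ -I-T]$, so that $h_3=h_2$.

The constant term of $F$ makes $h_2$ arbitrary, and by (4), $h_1$ does not depend on it once $\|h_2\|\ge1$. Hence any sufficiently large multiple of a given unit vector occurs as the right-hand side of (7) or (8). It remains to construct the matrices and unit vectors. In each part, let $t$ be the largest integer strictly below the asserted bound.

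(i) Apply Lemma 13 on the circle, with $\zeta=1/\theta$, $h=4\mu$ and $c=L/2$. Put $T=I_m\otimes U+cN\otimes I$, so that $\|T\|\le L$. The first nonzero block of any $u\ne0$ satisfies $(Tu)_i=Uu_i$, so $T$ is Cartesian nonexpansive. A residual polynomial in $I-\theta T$ is a polynomial in $T$ with value 1 at $\zeta$. Thus $t$ steps do not suffice.

(ii) Apply Lemma 13 on the segment, with $\zeta=-2\mu/((1-\mu)L)$, $h=4\mu/L$ and $c=1$. Put $M=\frac L2(I_m\otimes U+N\otimes I)$, so that $\|M\|\le L$. The first nonzero block of any $\xi\ne0$ satisfies $\langle\xi_i,(M\xi)_i\rangle=0$, so Definition 3 holds. Since $B=\mu I+(1-\mu)M$, we conclude as in (i).

(iii) Put $\sigma=(3\mu)^m\le1/2$, and let $A_\lambda=(1-\theta\lambda)I_m-\theta N$ for $-1\le\lambda\le1$. The $(m,1)$ entry of $A_1^{-1}$ is $\theta^{m-1}(2\mu)^{-m}\ge1/\sigma$. Hence the smallest singular value of $A_1$ is at most $\sigma$, while that of $A_{-1}$ is at least 1. By continuity, every number in $[\sigma,1]$ is a singular value of some $A_\lambda$.

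We finish with the classical sharpness argument for Chebyshev bounds (see, e.g., [15]). Let $\alpha_0,\dots,\alpha_t$ be the extremal points of the Chebyshev polynomial of degree $t$ for $[\sigma^2,1]$. Choose a diagonal $U$ with $\|U\|\le1$ such that, for $T=I_m\otimes U+N\otimes I$, each $\alpha_j$ is an eigenvalue of $AA^T$. Let $y_j$ be a corresponding unit eigenvector. As in (i), $T$ is Cartesian nonexpansive, and $\|T\|\le2$.

Let $c_j$ be the value at zero of the $j$th Lagrange polynomial for these nodes. The $c_j$ alternate in sign, so $\Sigma=\sum_j|c_j|$ is the modulus of the Chebyshev polynomial at zero. Thus

$$\Sigma\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^t\le\exp(3\sigma t)<\frac1\varepsilon.$$

Take $b=\sum_j(|c_j|/\Sigma)^{1/2}y_j$. The residual after $t$ steps is $P(AA^T)b$, with $\deg P\le t$ and $P(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_jc_jP(\alpha_j)\le\Sigma\,\|P(AA^T)b\|.$$

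Hence the residual norm exceeds $\varepsilon$. □

**Corollary 15** *Let $m\ge2$, $L\ge2$, $0<\mu\le1/(8m)$ and $0<\varepsilon\le1/6$. Over problems of all dimensions with the Cartesian mixed $P_0$-property, the worst-case number of GMRES steps is given by (2) for the system (7) with $\|T\|\le L$. It is $L$ times (2) for the system (8) with $\|M\|\le L$. The implied constants are absolute.*

**Proof.** In this range,

$$\ln\Lambda\le2\ln\frac L\mu,\qquad\ln\frac L{8\mu}\ge\frac25\ln\frac L\mu,\qquad\ln\frac1{3\varepsilon}\ge\frac13\ln\frac1\varepsilon.$$

The assertion follows from Theorems 12 and 14. □

**Remark 16** *(i) The iterates of [1] satisfy $\mu_k\ge\gamma\mu_0\min\{1,\Psi(z_k)\}$ by [1, Theorem 8]. Whenever $\mu_k\le1/2$, Theorem 12 therefore bounds the inner iteration in terms of the current merit value.*

*(ii) The regularization in (3) cannot be omitted. For the function $x+s-\sqrt{(x-s)^2+4\mu^2e}$, the same reductions apply, but $S$ takes every value $\theta I$ with $|\theta|<1$ at each fixed $\mu$. The matrices in Theorem 14 then show that no bound in terms of $m$, $L$, $\mu$ and $\varepsilon$ exists.*

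## 5 Conclusion

We have determined the cost of an inexact direction in the smoothing method of [1] under the Cartesian mixed $P_0$-property, for unrestarted GMRES in exact arithmetic.

- For $\mu\le1/2$, the number of inner steps is bounded in terms of $m$, $\mu$, $\varepsilon$ and one norm bound $L$, whatever the dimensions of the cones.
- In standard form this is achieved with products by $f'(x)$ and block diagonal operations only.
- In the range of Corollary 15, the bounds are optimal in all four parameters up to absolute constants.
- The choice of inner solver matters: on (7), the number of cones is a factor in the cost of GMRES, but it can be an exponent in the cost of methods based on the normal equations.

The bounds concern a single Newton system. They do not address the number of outer iterations, restarts or rounding errors.

**References:**

[1] X. Chi, Z. Wan and J. Chen, A novel inexact smoothing method for second-order cone complementarity problems.

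[2] H. Che, Y. Wang and M. Li, A smoothing inexact Newton method for $P_0$ nonlinear complementarity problem, *Front. Math. China* 7, 2012, pp. 1043–1058.

[3] Z. H. Huang and T. Ni, Smoothing algorithms for complementarity problems over symmetric cones, *Comput. Optim. Appl.* 45, 2010, pp. 557–579.

[4] Y. Narushima, N. Sagara and H. Ogasawara, A smoothing Newton method with Fischer-Burmeister function for second-order cone complementarity problems, *J. Optim. Theory Appl.* 149, 2011, pp. 79–101.

[5] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[6] Y. Saad and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* 7, 1986, pp. 856–869.

[7] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.* 47, 1990, pp. 53–63.

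[8] X. Chen and Y. Yuan, A note on quadratic forms, *Math. Program.* 86, 1999, pp. 187–197.

[9] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.* 105, 2012, pp. 622–660.

[10] S. Hyvönen and O. Nevanlinna, Robust bounds for Krylov methods, *BIT* 40, 2000, pp. 267–290.

[11] O. Nevanlinna, *Meromorphic Functions and Linear Algebra,* Fields Institute Monographs 18, AMS, Providence 2003.

[12] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960, 2020.

[13] A. K. Carr, E. de Sturler and M. Embree, Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix, arXiv:2210.12053, 2022.

[14] S. M. Rump, On P-matrices, *Linear Algebra Appl.* 363, 2003, pp. 237–250.

[15] A. Greenbaum, *Iterative Methods for Solving Linear Systems,* SIAM, Philadelphia 1997.
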